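# Euclid's Algorithm in Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-margin Markov (M³) networks were introduced together with a training method: sequential minimal optimization (SMO), carried out on the marginals of the dual variables. For support vector machines, SMO with the maximal violating pair always converges. We ask whether this property survives the passage to marginals, and show that it does not. We construct a single training sequence, with eleven labels and six integer features, on which SMO converges to the optimum *if and only if the regularization constant $C$ is rational*, for $C$ in an interval. For irrational $C$, the learned network mislabels every position, although the optimal network makes no mistake. For rational $C$, the running time is proportional to the denominator of $C$. We also show that SMO can take $m^m$ steps on $m$ sequences with small integer features, and that it converges on all data over a given tree exactly when the tree has at most three nodes. As a consequence, the decomposition-invariant pairwise conditional gradient method with exact line search can fail on a strongly convex quadratic. A change in the pair selection restores convergence.

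## 1 Introduction

Support vector machines (SVMs) are usually trained in the dual, two variables at a time. The SMO algorithm [10] picks a pair that violates the optimality conditions and moves the best feasible amount of weight from one variable to the other. With the standard choice of the maximal violating pair [7], it converges on every training set [9].

In structured classification, there is a dual variable for every joint labeling, and these variables cannot all be stored. Taskar, Guestrin and Koller [11] observed that only their edge marginals matter, and that an SMO step can be applied directly to the marginals. However, marginals do not record which labelings put weight on them. A step may therefore take weight from a labeling that never received any, assembled from pieces of labelings that did. In this paper, we ask whether SMO still converges.

The existing theory does not say. Zhang, Saha and Vishwanathan [14] note that no rate is known for SMO on M³ networks, and quote the SVM rate in its place. Pairwise steps that keep an explicit list of labelings do converge [8]. For one training example, the marginal version is the decomposition-invariant conditional gradient (DICG) method of Garber and Meshi [6], run with their line-search option. Their convergence theorem covers only their other option, a prescribed sequence of dyadic steps. Later analyses [2, 12], up to the recent parameter-free results of Garber [5], also restrict the step lengths or change the directions.

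We show that some such change is necessary. On a fixed chain, from the usual starting point, SMO converges to a wrong classifier for every irrational $C$ in an interval. Rational data cannot cause outright failure, but they can cause exponential running time, even when all the numbers involved are small. We also determine exactly which trees are safe.

The mechanism is that SMO executes Euclid's algorithm on the marginals. This idea comes from network flows: the Ford–Fulkerson method can fail with irrational capacities [4, 15], and can be made to simulate Euclid's algorithm [1]. Jamming of feasible-direction methods on a non-quadratic objective is also classical [13]. In the flow examples, an adversary chooses the paths. Here every pair is the greedy choice for a concave quadratic and every line search is exact, so the training data alone must steer the computation.

## 2 SMO in the marginal variables

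We use the notation of [11]. There are $m$ training examples. Each example $\mathbf{x}$ has a true labeling $\mathbf{t}(\mathbf{x})$ of a tree with $l\ge2$ nodes, with classes $\{0,\dots,k-1\}$. An *arc* is an edge of one example together with a pair of classes for its endpoints, so a labeling contains one arc per edge. Each arc $a$ has a feature difference $\Delta\mathbf{f}(a)$, which is zero on the arcs of $\mathbf{t}(\mathbf{x})$ and otherwise arbitrary. We let $\Delta\mathbf{f}_{\mathbf{x}}(\mathbf{y})=\sum_{a\in\mathbf{y}}\Delta\mathbf{f}(a)$, and write $\Delta\mathbf{t}_{\mathbf{x}}(\mathbf{y})$ for the number of wrong labels in $\mathbf{y}$. A weight vector $\mathbf{w}$ predicts a labeling that minimizes $\mathbf{w}^\top\Delta\mathbf{f}_{\mathbf{x}}(\mathbf{y})$.

The dual problem is to maximize

$$D=\sum_{\mathbf{x},\mathbf{y}}\alpha_{\mathbf{x}}(\mathbf{y})\Delta\mathbf{t}_{\mathbf{x}}(\mathbf{y})-\frac12\|\mathbf{w}\|^2,\qquad \mathbf{w}=\sum_{\mathbf{x},\mathbf{y}}\alpha_{\mathbf{x}}(\mathbf{y})\Delta\mathbf{f}_{\mathbf{x}}(\mathbf{y}),\tag{1}$$

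subject to $\alpha\ge0$ and $\sum_{\mathbf{y}}\alpha_{\mathbf{x}}(\mathbf{y})=C$. Both $D$ and $\mathbf{w}$ depend only on the *masses* $\mu(a)=\sum_{\mathbf{y}\ni a}\alpha_{\mathbf{x}}(\mathbf{y})$. On a tree, $\mu$ is feasible exactly when it is nonnegative, sums to $C$ on each edge, and gives consistent marginals at each node [11].

Let $v_{\mathbf{x}}(\mathbf{y})=\Delta\mathbf{t}_{\mathbf{x}}(\mathbf{y})-\mathbf{w}^\top\Delta\mathbf{f}_{\mathbf{x}}(\mathbf{y})$ be the gradient of $D$, and let $\xi_{\mathbf{x}}=\max_{\mathbf{y}}v_{\mathbf{x}}(\mathbf{y})$. The optimum $D^*,\mathbf{w}^*$ and the duality gap $\Gamma$ satisfy

$$\frac12\|\mathbf{w}-\mathbf{w}^*\|^2\le D^*-D\le\Gamma=\sum_{\mathbf{x},\mathbf{y}}\alpha_{\mathbf{x}}(\mathbf{y})\big(\xi_{\mathbf{x}}-v_{\mathbf{x}}(\mathbf{y})\big).\tag{2}$$

An SMO step adds $\lambda$ to the arcs of a labeling $\mathbf{y}^1$ and subtracts $\lambda$ from the arcs of a labeling $\mathbf{y}^2$ of the same example [11, Eq. (12)]. That paper selects the pair by its violation of the optimality conditions, without giving details. We study the maximal violating pair. Call a labeling *supported* if all its arcs have positive mass, and take

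$$\mathbf{y}^1\in\arg\max_{\mathbf{y}}v_{\mathbf{x}}(\mathbf{y}),\qquad \mathbf{y}^2\in\arg\min_{\mathbf{y}\text{ supported}}v_{\mathbf{x}}(\mathbf{y}),\tag{3}$$

in the example with the largest *violation* $g=v_{\mathbf{x}}(\mathbf{y}^1)-v_{\mathbf{x}}(\mathbf{y}^2)$. Both labelings are found by the Viterbi algorithm. If $g=0$, we are at the optimum. Otherwise, exact line search gives

$$\lambda=\min\left\{\frac{g}{\|\Delta\mathbf{f}_{\mathbf{x}}(\mathbf{y}^1)-\Delta\mathbf{f}_{\mathbf{x}}(\mathbf{y}^2)\|^2},\ \min_{a\in\mathbf{y}^2\setminus\mathbf{y}^1}\mu(a)\right\}.\tag{4}$$

We call the first term the *free length*; it is infinite if its denominator is zero. The step is *free* if this term is strictly the smaller, and *clipped* otherwise. In both cases, $D$ increases by at least $\lambda g/2$.

We say that SMO *converges* if $D\to D^*$. Unless stated otherwise, it starts with all the mass on the true labelings. Arithmetic is exact, and ties go to the earlier example and the lexicographically smaller labeling. Throughout, $R\ge1$ is an upper bound on $\|\Delta\mathbf{f}_{\mathbf{x}}(\mathbf{y})-\Delta\mathbf{f}_{\mathbf{x}}(\mathbf{y}')\|$, and $\delta_0$ is the initial value of $D^*-D$. Note that multiplying the features by $\sigma$, and dividing $C$ and all masses by $\sigma^2$, maps runs of SMO to runs of SMO.

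## 3 Rational data and small trees

A free step with a large violation always makes good progress. Thus, SMO can fail only through an infinite sequence of clipped steps whose lengths have a finite sum. For rational data, this cannot happen.

**Theorem 3.1** *Suppose that the features are integers, and that $C$ and the initial masses are multiples of $1/b$ for an integer $b\ge1$. For $\epsilon>0$, let $F=2R^2\delta_0/\epsilon^2$. Then the violation falls below $\epsilon$ after at most $F+2bR^{2F}\delta_0/\epsilon$ steps. In particular, SMO converges whenever the features, $C$ and the starting point are rational.*

**Proof:** Consider the steps taken before the violation first falls below $\epsilon$. Each free step gains at least $\epsilon^2/(2R^2)$, so there are at most $F$ of them. By (4), a free step multiplies the common denominator of the masses by an integer no larger than $R^2$, and a clipped step preserves it. Hence each clipped step has length at least $1/(bR^{2F})$ and gains at least $\epsilon/(2bR^{2F})$. This gives the bound. Convergence follows because $\Gamma\le mCg$ and $D$ never decreases. Rational features reduce to integer ones by scaling. ∎

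For real data, the answer depends on the graph.

**Theorem 3.2** *Fix a tree with $l$ nodes, and let $k\ge4$. SMO converges for all training sets on this tree, all $C$ and all feasible starting points if and only if $l\le3$.*

**Proof:** Let $l\le3$, and suppose that SMO does not converge. By (2), $g$ stays bounded away from zero. The step lengths therefore have a finite sum, only finitely many steps are free, and each $v_{\mathbf{x}}$ has a limit $\bar v_{\mathbf{x}}$. From some time on, $\mathbf{y}^1$ maximizes $\bar v_{\mathbf{x}}$ and $\mathbf{y}^2$ does not.

Call an arc *good* if it lies on a maximizer of $\bar v_{\mathbf{x}}$. A labeling whose arcs are all good is a maximizer. For $l=2$ this is immediate, and for $l=3$ it follows from

$$\bar v_{\mathbf{x}}(y_1,y_2,y_3)+\bar v_{\mathbf{x}}(y_1',y_2,y_3')=\bar v_{\mathbf{x}}(y_1,y_2,y_3')+\bar v_{\mathbf{x}}(y_1',y_2,y_3).$$

So $\mathbf{y}^2$ contains at most one good arc. Arcs that are not good no longer gain mass, and each is emptied at most once. Eventually, then, every step empties a good arc and decreases no other good arc. Let $\eta$ be the least positive mass of a good arc at such a time. By induction, every later step has length at least $\eta$ and leaves each good arc with mass zero or at least $\eta$. This contradicts the finite sum.

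Now let $l\ge4$. Take one example, with all true labels $0$, and $C=1$. Choose a node $o$ with two neighbors $i,j$, and a fourth node $s$. Call the four arcs with $(y_o,y_i)$ or $(y_o,y_j)$ in $\{(1,2),(1,3)\}$ *registers*. Features 1 to 4 are their indicators. Feature 5 is $+1$ on the registers at $i$ and $-1$ on those at $j$. Feature 6 is the indicator of $y_s\ne0$, placed on one edge at $s$.

Let $\mathcal{B}$ be the set of labelings whose only zero is at $s$. Let $\bar\mu$ be the marginals of the uniform distribution on the register-free members of $\mathcal{B}$. Every non-register arc of a member of $\mathcal{B}$ has positive mass under $\bar\mu$. Indeed, if its edge avoids $o$, we can reset $y_o$ to 2; otherwise, we can reset to 1 those of $y_i,y_j$ that lie off the edge. Let $\beta\le1$ be the least of these masses.

Choose $z,z'$ with $z+z'=\beta/10$ and $z/z'=(1+\sqrt5)/2$. We start from $(1-z-z')\bar\mu$, plus mass $z$ on a member of $\mathcal{B}$ whose only register is at $i$, plus mass $z'$ on one whose only register is at $j$. The registers then have the following values of $\mathbf{w}^\top\Delta\mathbf{f}(a)$:

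| | nonempty | empty |
|---|---|---|
| at $i$ | $2z-z'>0$ | $z-z'>0$ |
| at $j$ | $2z'-z>0$ | $z'-z<0$ |

As long as the total step length is at most $\beta/10$, we have $w_6\le0.1$, and the non-register arcs of members of $\mathcal{B}$ keep mass at least $0.8\beta$. The registers contribute at most $0.1$ in absolute value to any $v(\mathbf{y})$. Hence $\mathbf{y}^1$ has no zeros, and its only register is the empty one at $j$. Class 0 has no mass except at $s$, so $\mathbf{y}^2$ is a member of $\mathcal{B}$ containing both nonempty registers. The free length is at least $0.9/5>z'$, and the step is clipped at $z'$.

After the step, one register at $j$ holds $z'$, one at $i$ holds $z-z'$, and the other two are empty. These masses are again in the golden ratio, so the argument repeats with $i$ and $j$ exchanged. Each step reduces the total register mass by its own length. The total length therefore never exceeds $\beta/10$, and $w_6\le0.1$ forever. It follows that $D\le l-1+w_6-w_6^2/2\le l-0.9$. But putting all the mass on a labeling with no zeros and no registers gives $D=l-1/2$. ∎

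## 4 Euclid's algorithm on a sequence

The example above needs a special starting point and a special ratio. We now remove both requirements, and also make the resulting classifier as bad as possible.

We use one chain with $l=11$ and $k=4$. We write a labeling as a prefix of two labels followed by three *blocks* of three. The construction is built from six labelings:

$$\begin{array}{ll}
\mathbf{t}=00\ 000\ 000\ 000,\qquad & T_1=33\ 122\ 222\ 222,\\
P=11\ 111\ 111\ 111, & T_2=33\ 333\ 122\ 222,\\
Q=11\ 021\ 021\ 021, & T_3=33\ 333\ 333\ 122.
\end{array}$$

An arc is *listed* if it lies on one of them. Let $N$ be a large integer and let $\mathbf{e}_1,\dots,\mathbf{e}_6$ be the unit vectors. The features are as follows, for $j=1,2,3$.

| Edge | Classes | $\Delta\mathbf{f}$ |
|---|---|---|
| $(1,2)$ | 33 (the *gate*) | $-8\mathbf{e}_1+N^2\mathbf{e}_3$ |
| $(3j-1,3j)$ | 11 | $2\mathbf{e}_1$ |
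| $(3j,3j+1)$ | 11 | $\mathbf{e}_1$ |
| $(3j-1,3j)$ | 10 | $-5\mathbf{e}_1+N\mathbf{e}_2$ |
| $(3j,3j+1)$ | 02 | $-5\mathbf{e}_1+N\mathbf{e}_2$ |
| $(3j+1,3j+2)$ | 21 | $-10\mathbf{e}_1+2N\mathbf{e}_2$ |
| $(3j,3j+1)$ | 12 (*bridge $j$*) | $4N^2\mathbf{e}_{3+j}$ |
| any | other listed arcs | $0$ |
| any | unlisted arcs | $100\,\mathbf{e}_1$ |

**Theorem 4.1** *Fix a sufficiently large $N$. For every $C\in[1/8,\,2/15]$, the following hold on this training sequence.*

*(a) The optimal weights $\mathbf{w}^*$ label all eleven positions correctly.*

*(b) If $C$ is irrational, SMO does not converge. After its second step, and after every later step, the violation exceeds 14 and $\mathbf{w}$ mislabels all eleven positions. The weights tend to a limit that also mislabels all eleven positions.*

*(c) If $C$ is rational, with denominator $b$ in lowest terms, SMO converges. However, it mislabels all positions for $\Omega(b)$ steps, and takes $\Theta(b)$ steps to bring the violation below any fixed $\epsilon\in(0,1]$.*

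**Proof:** See Appendix A. ∎

The first two steps put mass on $P$ and $Q$. The next two put much smaller masses on two of the bridges, in a ratio that is a fractional linear function of $C$. From then on, the best labeling is the $T_j$ whose bridge is empty. The worst supported labeling is a mixture of $P$ and $Q$ that crosses both nonempty bridges. This labeling never received any mass, and is available only because the algorithm works with marginals. If the bridges hold $z>z'$, the step acts on them by

$$(z,\ z',\ 0)\ \longmapsto\ (z-z',\ 0,\ z').\tag{5}$$

This is the subtractive form of Euclid's algorithm. It runs forever when $z/z'$ is irrational, and its step lengths sum to at most $z+z'$.

The proof uses the tie-breaking rule only to select $P$ at the first step. All later ties may be broken arbitrarily. Nor does the failure depend on the exact values in the table.

**Theorem 4.2** *Fix a sufficiently large $N$ and any $C\in[1/8,\,2/15]$. Perturb each nonzero entry of each $\Delta\mathbf{f}(a)$ by less than $1/N$. For Lebesgue-almost every such perturbation, the conclusions of Theorem 4.1(a) and (b) hold.*

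The construction also applies to DICG with line search [6, Algorithm 3, Option 2]. That method minimizes a convex function over a polytope $\{\mu\ge0:A\mu=\mathbf{b}\}$ with 0/1 vertices. It finds the best vertex for the current gradient, and the worst vertex whose support lies in that of the iterate. It then performs an exact line search along their difference, within the polytope. On the marginal polytope of one chain, these operations are (3) and (4).

**Corollary 4.3** *There is a strongly convex quadratic on the marginal polytope of a chain for which DICG with exact line search, started at a vertex, tends to a non-optimal point.*

Theorem 4.2 and Corollary 4.3 are proved in Appendix B. With the dyadic steps of [5, 6], the same choice of directions converges linearly on this problem. Thus, taking the best step length at every iteration turns linear convergence into non-convergence.

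## 5 Exponential running time

In Theorem 4.1(c), a long run requires a $C$ with a large denominator. One might hope that SMO, like the Ford–Fulkerson method, takes polynomial time when all the input numbers are small. However, free steps create large denominators of their own.

**Theorem 5.1** *For every sufficiently large $m$, there is a training set of $m$ sequences, with $l=11$, $k=4$ and $m+5$ integer features of absolute value at most $4m^2$ on each arc, on which SMO with $C=1/8$ takes at least $m^m$ steps before the violation falls below 11.*

**Proof:** See Appendix B. ∎

In the proof, each of $m-1$ auxiliary sequences takes one step and contributes one prime to a denominator. The last sequence then runs Euclid's algorithm on the result. In particular, the exponential factor in Theorem 3.1 cannot be replaced by a polynomial in the size of the problem and its numbers.

## 6 Selecting wide labelings

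Rule (3) ignores how much mass $\mathbf{y}^2$ can give up. We can correct this while keeping the update and the exact line search, by adapting the widest-path idea of Edmonds and Karp [3].

Let $g_{\mathbf{x}}(\mathbf{y})=\xi_{\mathbf{x}}-v_{\mathbf{x}}(\mathbf{y})$, and let $\beta_{\mathbf{x}}(\mathbf{y})=\min_{a\in\mathbf{y}}\mu(a)$ be the *width* of $\mathbf{y}$. We keep $\mathbf{y}^1$ as in (3), and choose $\mathbf{x}$ and $\mathbf{y}^2$ to maximize

$$\min\big\{\beta_{\mathbf{x}}(\mathbf{y})\,g_{\mathbf{x}}(\mathbf{y}),\ g_{\mathbf{x}}(\mathbf{y})^2/R^2\big\}.\tag{6}$$

This requires one Viterbi pass for each distinct mass in an example, restricted to the arcs with at least that mass.

**Theorem 6.1** *Let $K=m(l-1)k^2$ be the number of arcs. For all real data, all feasible starting points and $0<\epsilon<\delta_0$, SMO with rule (6) reaches $D^*-D\le\epsilon$ within $\lceil4K\ln(\delta_0/\epsilon)+8(mCR)^2/\epsilon\rceil$ steps.*

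**Proof:** Repeatedly subtract a supported labeling from $\mu$ at its full width. Each subtraction empties an arc, so we obtain an $\alpha$ with at most $K$ nonzero entries, and $\alpha_{\mathbf{x}}(\mathbf{y})\le\beta_{\mathbf{x}}(\mathbf{y})$. In (2), the labelings with $g_{\mathbf{x}}(\mathbf{y})<\Gamma/(2mC)$ contribute at most $\Gamma/2$. Hence some labeling has both $g_{\mathbf{x}}(\mathbf{y})\ge\Gamma/(2mC)$ and $\beta_{\mathbf{x}}(\mathbf{y})g_{\mathbf{x}}(\mathbf{y})\ge\Gamma/(2K)$.

By (4), a step gains at least half the value of (6). Writing $\delta=D^*-D\le\Gamma$, the gain is at least $\min\{\delta/(4K),\ \delta^2/(8(mCR)^2)\}$. Each step therefore either multiplies $\delta$ by at most $1-1/(4K)$, or increases $1/\delta$ by at least $1/(8(mCR)^2)$. Counting the two kinds of step gives the bound. ∎

## 7 Discussion

The marginal form of the M³ dual is equivalent to the original as an optimization problem, but greedy SMO behaves differently on the two. With marginals, a step can subtract one small mass from another. Three edges are enough for this to prevent convergence, and on a short chain it makes convergence depend on whether $C$ is rational.

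Our results concern the worst case of the maximal violating pair in exact arithmetic. They do not imply that the experiments in [11] were affected, and Theorem 6.1 shows that other selection rules can be safe. Theorem 4.2 keeps the zero entries of the features fixed. We do not know whether failure can have positive probability when those entries are perturbed as well.

## A Proof of Theorem 4.1

Set $\omega=9C\in[9/8,\,6/5]$ and $\rho=(\omega-1)/2\in[1/16,\,1/10]$. The *score* of an arc is $\mathbf{w}^\top\Delta\mathbf{f}(a)$. The *cost* of a labeling is $11-v(\mathbf{y})$, which is its number of zeros plus the sum of its scores. Thus, SMO moves mass from the costliest supported labeling to the cheapest labeling. All terms $o(1)$ refer to $N\to\infty$, and are uniform in $C$ and in the step number. From the table,

$$\Delta\mathbf{f}(P)=9\mathbf{e}_1,\qquad \Delta\mathbf{f}(Q)=-60\mathbf{e}_1+12N\mathbf{e}_2,\qquad \Delta\mathbf{f}(T_j)=-8\mathbf{e}_1+N^2\mathbf{e}_3+4N^2\mathbf{e}_{3+j}.$$

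Negative entries occur only in the first coordinate, and they sum to $-68$ over all arcs.

### A.1 The selected pairs

**Lemma A.1 (First two steps)** *Step 1 moves all the mass from $\mathbf{t}$ to $P$. Step 2 moves mass $\lambda_2=(69\omega-3)/(69^2+144N^2)>1/(2N^2)$ from $P$ to $Q$.*

**Proof:** At $\mathbf{w}=0$, the cheapest labelings are those without zeros, and $P$ is the first of them. The free length is $11/81>C$, so all the mass moves and $\mathbf{w}=\omega\mathbf{e}_1$.

Now $P$ is the only supported labeling. It costs $9\omega$, and $Q$ costs $3-60\omega$. We claim that $Q$ is the unique cheapest labeling. A labeling with an unlisted arc costs at least $32\omega$, so consider one with only listed arcs. In block $j$, the arcs 10 and 02 and a zero at position $3j$ together contribute at least $1-10\omega$, with equality only if both arcs are used. The arc 21 contributes $-10\omega$ if used. The only other negative term is the gate. It excludes the arcs 10 and 02 of block 1, and contributes $-8\omega>1-10\omega$. A cheapest labeling must therefore use 10, 02 and 21 in every block, and so it is $Q$. The free length is $\lambda_2<C$. ∎

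Let $\mathcal{A}$ be the set of 27 labelings with prefix 11 and each block in $\{111,\,021,\,121\}$. Every arc of such a labeling is a bridge or lies on $P$ or $Q$.

**Definition A.2 (Regular state)** *A feasible $\mu$ is* regular *if at least one bridge is empty, and $\mu$ arises from the state after step 2 by moving total mass $uN^{-4}$, with $u\le5$, from members of $\mathcal{A}$ to $T_1,T_2,T_3$. We write $z_jN^{-4}$ for the mass of bridge $j$, put $Z=z_1+z_2+z_3$, and let $n$ be the number of nonempty bridges. A* candidate pair *consists of $\mathbf{y}^1=T_j$ with $z_j=0$, and a $\mathbf{y}^2\in\mathcal{A}$ that uses exactly the nonempty bridges.*

**Lemma A.3 (Selection)** *In a regular state:*

*(i) The labelings predicted by $\mathbf{w}$ are the $T_j$ with $z_j=0$, and SMO selects a candidate pair.*

*(ii) Every candidate pair has $v(\mathbf{y}^1)-v(\mathbf{y}^2)=17\omega-u+n\rho+16Z+o(1)>14$. Its free length is $N^{-4}$ times*

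$$\frac{17\omega-u+n\rho+16Z}{17+16n}+o(1).\tag{7}$$

*(iii) Only a bridge can clip the step.*

**Proof:** We have

$$w_1=\omega+o(1),\qquad Nw_2=\frac{69\omega-3}{12}+o(1),\qquad N^2w_3=u,\qquad N^2w_{3+j}=4z_j.$$

Bridge $j$ has score exactly $16z_j$, and the arcs with zero features have score exactly zero. Up to $o(1)$, the remaining scores are:

| gate | 11 on $(3j-1,3j)$ | 11 on $(3j,3j+1)$ | 10 and 02 | 21 | unlisted |
|---|---|---|---|---|---|
| $u-8\omega$ | $2\omega$ | $\omega$ | $(3\omega-1)/4$ each | $(3\omega-1)/2$ | $100\omega$ |

Only the gate is negative. Since some bridge is empty, the labelings of least total score are those that use the gate and otherwise only arcs of score zero. Such a labeling stays in class 3 until it enters class 1 at some position $3j$. It must then cross bridge $j$, which must be empty, and stay in class 2 to the end. So it is a $T_j$ with $z_j=0$. These labelings have no zeros, and hence are also exactly the cheapest ones.

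Next we find the costliest supported labeling. Unlisted arcs and arcs 00 have no mass. Charge to each block its zeros and the three arcs ending in it. The possible blocks, with the preceding label in parentheses, have the following costs up to $o(1)$:

| Without the bridge | Cost | With the bridge | Cost |
|---|---|---|---|
| (1)111, (1)021 | $3\omega$ | (1)121 | $3\omega+\rho+16z_j$ |
| (1)022 | $(3\omega+1)/2$ | (1)122 | $2\omega+16z_j$ |
| (2)221 | $(3\omega-1)/2$ | (3)121 | $(3\omega-1)/2+16z_j$ |
| (3)111 | $\omega$ | (3)122 | $16z_j$ |
| (2)222, (3)333 | $0$ | | |

If $z_j>0$, the costliest choice is (1)121. If $z_j=0$, the costliest supported choice is (1)111 or (1)021. These all begin and end in class 1, and the prefix 11 is costlier than the gate, so the choices can be made simultaneously. Every arc of $P$ or $Q$ has mass at least $1/(2N^2)-5N^{-4}$, so the resulting labeling is supported. This proves (i).

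For a candidate pair, $\mathbf{y}^2$ costs $9\omega+n\rho+16Z+o(1)$ and $\mathbf{y}^1$ costs $u-8\omega+o(1)$. We have $17\omega-u\ge14.125$. The squared distance between the two feature vectors is $(17+16n)N^4+O(N^2)$. This proves (ii). The free length is $O(N^{-4})$, which is less than the mass of any arc of $P$ or $Q$, and (iii) follows. ∎

### A.2 The run of the algorithm

From here on, we measure masses and step lengths in units of $N^{-4}$. The state after step 2 is regular, with $u=Z=n=0$. By (7), step 3 is free, and puts mass $s=\omega+o(1)$ on one bridge. At step 4 we have $n=1$ and $u=Z=s$, so the free length is

$$s'=\frac{32s+\rho}{33}+o(1)<s.\tag{8}$$

This step is therefore also free, and leaves masses $s-s'$ and $s'$ on two bridges. Let $r=s'/s\in(0,1)$.

**Lemma A.4 (Euclid's algorithm)** *If $r$ is irrational, the state is regular after step 2 and after every later step. If $r$ is rational with denominator $d$ in lowest terms, the state remains regular for at least $d$ steps after step 4.*

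**Proof:** Consider a regular state with $n=2$ and $Z\le s<1.21$. By (7), the free length exceeds $(14+16Z)/49>Z/2$. The step is therefore clipped at the smaller bridge mass, and acts as in (5). It empties a bridge and reduces $Z$ by its own length. Starting after step 4, such steps have total length at most $s$. Thus $u\le s+s'+s<3s$, and the state stays regular. If $r$ is irrational, the two bridge masses are never equal, and this continues forever.

If $r$ has denominator $d$, then $d\ge2$, and the two masses are coprime multiples of $s/d$. They eventually both equal $s/d$. The next step empties both bridges and leaves $s/d$ on the third. Now $n=1$ and $Z=s/d<0.61$, so the free length exceeds $(14+16Z)/33>Z$. Each step from here moves the whole mass $s/d$ to an empty bridge. During $d$ such steps we have $u\le4s<5$, so the state stays regular. ∎

**Lemma A.5 (Dependence on $C$)** *The ratio $r$ is rational if and only if $C$ is. In that case, their denominators satisfy $b\le\kappa d$, where $\kappa$ depends only on $N$.*

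**Proof:** Call the choice of candidate pairs in steps 3 and 4 the *itinerary*. There are finitely many itineraries. Fix one, and for every $C$ in the interval, define $s$ and $s'$ as the successive free lengths along it, whether or not SMO selects it for that $C$.

In (4), the denominator of each free length is a fixed integer, and the numerator is an affine function of $\mathbf{w}$ with integer coefficients. Hence $\lambda_2$, $s$ and $s'$ are affine functions of $C$ with rational coefficients. Lemma A.3(ii) applies to every candidate pair, so (8) holds throughout the interval and gives

$$r=\frac{32}{33}+\frac{\omega-1}{66\,\omega}+o(1).$$

For large $N$, this takes different values at the two endpoints. So $r$ is a nonconstant fractional linear function of $C$ with integer coefficients, and has an inverse of the same form, $C=(c_1r+c_2)/(c_3r+c_4)$. This proves the equivalence. Since $0<r<1$, it also gives $b\le(|c_3|+|c_4|)d$. We take $\kappa$ to be the largest of these constants over all itineraries. ∎

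### A.3 The optimal classifier

**Lemma A.6 (Optimum)** *For all $\mathbf{y}\ne\mathbf{t}$, we have $\mathbf{w}^{*\top}\Delta\mathbf{f}(\mathbf{y})>0$.*

**Proof:** Since $\mathbf{w}^{*\top}\Delta\mathbf{f}(\mathbf{y})\ge\Delta\mathbf{t}(\mathbf{y})-\xi^*$, it suffices to show that the optimal slack $\xi^*$ is less than 1. Let $\alpha^*$ be optimal. The duality gap is zero, so $v(\mathbf{y})=\xi^*$ whenever $\alpha^*(\mathbf{y})>0$. If $\alpha^*(\mathbf{t})>0$, then $\xi^*=0$. Assume therefore that $\alpha^*(\mathbf{t})=0$.

Let $\nu=(1,77/N,\dots,77/N)$. We claim that $\nu^\top\Delta\mathbf{f}(\mathbf{y})\ge9$ for all $\mathbf{y}\ne\mathbf{t}$. If $\mathbf{y}$ has an unlisted arc, the value is at least $100-68$. If it has an arc with a nonzero entry outside the first coordinate, the value is at least $77-68$. Any remaining labeling starts with 00 or 11 and never changes class, so it is $\mathbf{t}$ or $P$. This proves the claim.

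It follows that $\|\mathbf{w}^*\|\ge9C/\|\nu\|$. Hence

$$\xi^*=\frac1C\sum_{\mathbf{y}}\alpha^*(\mathbf{y})v(\mathbf{y})\le11-\frac{\|\mathbf{w}^*\|^2}{C}\le11-81C+o(1)<1.\qquad∎$$

We can now complete the proof of Theorem 4.1. Part (a) is Lemma A.6. If $C$ is irrational, Lemmas A.4 and A.5 show that the state is always regular. The step lengths have a finite sum, so the states have a limit. The limit is also regular, because some bridge is empty infinitely often. No $T_j$ has a correct label, so Lemma A.3 gives the claims about mistakes and violation. By (a), the limit is not optimal, which proves (b). If $C$ is rational, the same lemmas give the lower bounds in (c). Convergence and the upper bound follow from Theorem 3.1, with $\delta_0\le11C$. ∎

## B Proofs of Theorem 4.2, Corollary 4.3 and Theorem 5.1

Each proof modifies the construction slightly. After the first step, every comparison in Lemmas A.1, A.3 and A.4 has slack independent of $N$, with one exception. In finding the cheapest labelings, we used that all scores other than the gate's are nonnegative, and that the rest of $T_j$ has score zero exactly when its bridge is empty. The modifications below preserve these two facts and the choice of $P$ at the first step. They change each score by $o(1)$, and each relevant squared distance by a factor $1+o(1)$. The three lemmas therefore continue to hold, with $\lambda_2$ changed by a factor $1+o(1)$.

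**Proof of Theorem 4.2:** Zero entries remain zero, and each bridge still has a coordinate of its own, so the remarks above apply. Lemma A.6 holds with $9-o(1)$ in place of 9. It remains to show that $r$ is irrational for almost every perturbation.

For a fixed itinerary, $r$ is a rational function of the nonzero entries. Multiplying the unperturbed features by $\sigma$ has the same effect on $r$ as multiplying $C$ by $\sigma^2$. By the proof of Lemma A.5, this function is therefore nonconstant, and each of its level sets has measure zero. We take the union over the rational levels and the finitely many itineraries. ∎

**Proof of Corollary 4.3:** Give each arc that lies on none of $\mathbf{t},T_1,T_2,T_3$ a new coordinate of its own, with value $1/N$. This adds $\mu(a)/N^2$ to its score, so the remarks above apply. The features are rational, so Lemma A.5 also holds. For irrational $C$, the run from the vertex $P$ thus tends to a regular state. By Lemma A.3, that state has a feasible improving direction, and is not optimal.

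We now show that $\mu\mapsto\mathbf{w}$ is injective on the affine space defined by the equality constraints. Let $\zeta$ be the difference of two points of this space with the same $\mathbf{w}$. Then $\zeta$ vanishes on every arc with its own coordinate, including the gate and the bridges. Only arcs with classes 00, 22, 33 and 31 remain. None of them leaves class 1, so consistency at position $3j$ forces $\zeta$ to vanish on the arcs 31. The other arcs preserve the class, so for each class, $\zeta$ takes the same value on all edges. On the first edge, only the arc 00 remains and the total is zero. Hence $\zeta=0$.

Finally, add to $-D$ the squared residual of the equality constraints. The result is strongly convex on the whole space, and has the same values and gradients as $-D$ on the polytope. Dividing $\mu$ by $C$ makes the vertices 0/1 vectors. ∎

**Proof of Theorem 5.1:** Let $N=m$. By Chebyshev's estimates, for large $m$ there are distinct primes $p_1,\dots,p_{m-1}$ in $[N^2,2N^2]$. For $i<m$, let sequence $i$ have

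$$\Delta\mathbf{f}_{\mathbf{x}}(\mathbf{y})=p_i\,\Delta\mathbf{t}_{\mathbf{x}}(\mathbf{y})\,\mathbf{e}_{6+i}.$$

We obtain arc features by charging each node to one incident edge, so the entries are at most $2p_i\le4m^2$. The last sequence is that of Section 4, with $\sum_i\mathbf{e}_{6+i}$ added to the gate.

Initially, every sequence has violation 11. The step on sequence $i<m$ is free, sets $w_{6+i}=1/p_i$, and makes its $v_{\mathbf{x}}$ identically zero. It leaves the violations of the other sequences unchanged. SMO therefore takes these $m-1$ steps first, and then turns to the last sequence, where it selects $P$.

Let $\theta=\sum_i1/p_i\le1/N$. In a regular state, the gate has the additional score $\theta+(m-1)uN^{-4}=o(1)$, and the squared distance of a candidate pair grows by $m-1=o(N^4)$. The violation of sequence $i<m$ is at most $11p_iuN^{-4}=o(1)$, so it is not selected again while the state is regular. By Lemma A.4, the violation stays at least 11 for $d$ steps, where $d$ is the denominator of $r$.

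To bound $d$, fix the itinerary and treat the term $\theta$ in the gate's score as a variable in $[0,1]$. The free lengths $s$ and $s'$ are affine in $\theta$. The computation in Lemma A.3(ii), with $17\omega-\theta$ in place of $17\omega$, gives

$$s=\omega-\frac{\theta}{17}+o(1),\qquad r=\frac{32}{33}+\frac{\rho}{33s}+o(1).$$

So $r$ is a nonconstant fractional linear function of $\theta$. Its coefficients arise from a bounded number of arithmetic operations on integers of size $N^{O(1)}$. Its inverse therefore has integer coefficients of size $N^{O(1)}$. The actual value of $\theta$ has denominator $\prod_ip_i\ge m^{2(m-1)}$. As in Lemma A.5, we conclude that $d\ge m^{2m-O(1)}$, which exceeds $m^m$ for large $m$. ∎
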